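# Certainty without Enumeration: Regret Bounded by the Variation of a Single Path

Claude

*Autonomous unpublished manuscript*

## Abstract

In online shortest paths and similar problems, the experts are too many to list. Hazan and Kale [11] proved two kinds of regret bound in terms of the variation of the costs. The first is attained efficiently, but pays for the variation of every edge. The second gives $O(\sqrt{\mathrm{VAR}^\infty\log N}+\log N)$, where $\mathrm{VAR}^\infty$ is the largest variation of any one of the $N$ paths, but its algorithm keeps a weight for each path.

We ask whether the second bound can be attained in polynomial time. We show that it can, for every directed acyclic graph and more generally for every dynamic program. Its leading term is optimal, up to a universal constant, on each individual graph. The best efficient bound in terms of $\mathrm{VAR}^\infty$ that we know of has the number of edges in place of $\log N$. For the bases of any matroid, we attain the same leading term within a factor $O(\sqrt{\log\log N})$.

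## 1 Introduction

A learner should have little regret when the costs it faces hardly change. For cost vectors $f_1,\dots,f_T$ with average $\bar f$, and a set $X$ of $N$ decisions, define

$$\mathrm{VAR}_T(x)=\sum_{t=1}^T\big((f_t-\bar f)\cdot x\big)^2,\qquad \mathrm{VAR}_T^\infty=\max_{x\in X}\mathrm{VAR}_T(x).$$

Hazan and Kale [11] offer two ways to exploit small variation. Their example of shortest paths in a graph shows the difference. Lazy Projection works with flows and is efficient, but its bound involves the sum of the variations of all edges. Variation MW treats each path as an expert and has regret $O(\sqrt{\mathrm{VAR}^\infty_T\log N}+\log N)$, but it enumerates the paths.

For ordinary multiplicative weights the enumeration can be avoided, because the weight of a path is a product over its edges [21]. Variation MW multiplies this weight by roughly $\exp(-4\eta^2\mathrm{VAR}_t(x))$, which destroys the product structure.

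The difficulty appears already in a chain of pairs of parallel edges, whose paths are sign vectors $\sigma$. Take any auxiliary graph, and for each of its edges $ij$ play two rounds in which $\sigma$ costs $\pm(\sigma_i+\sigma_j)/2$. Every path has total cost zero, and its variation is twice the number of uncut edges. Finding the path with the smallest penalty is therefore Max-Cut.

Can a polynomial-time learner obtain the guarantee without computing these weights? We answer this question for the two classical kinds of tractable decision set: those optimized by dynamic programming, and those optimized by the greedy algorithm.

### 1.1 Paths and dynamic programs

For every dynamic program with $N$ solutions, we give a polynomial-time algorithm with

$$\mathrm{Regret}=O\Big(\sqrt{\mathrm{VAR}_T^\infty\log N}+\log N\Big).$$

It needs neither $T$ nor the variation in advance.

The idea is easiest to see for paths. Fix a reference route between each pair of vertices. A *detour* replaces the reference route from $v$ to $w$ by a route through a chosen edge, using reference routes before and after that edge. Every path arises from a hierarchy of detours.

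Detours at the same level of the hierarchy can be switched on and off independently, and each choice gives a path. Their variations therefore *sum* to at most $4\mathrm{VAR}^\infty_T$. We can thus penalize each detour separately, and this penalty is linear.

Two further choices remove all logarithmic losses. We end the hierarchy when few enough subpaths remain to list them. We also give each level its own learning rate, so that the contributions of the levels form a geometric series.

### 1.2 Matroid bases

For a matroid with $N$ bases, let $\rho$ be the largest value of $|B\setminus B'|$ over pairs of bases. We obtain

$$\mathrm{Regret}=O\Big(\sqrt{\mathrm{VAR}_T^\infty\,\Lambda}+\Lambda^2\Big),\qquad \Lambda=O(\log N+\rho\log\rho).$$

Since $\rho\le\log_2N$, the leading term loses at most $O(\sqrt{\log\log N})$. For spanning trees of the complete graph it loses only a constant.

Here the algorithm selects at most $2\rho$ elements and regresses the cost of every other element on theirs. Each element is then penalized for the variation that the regression leaves unexplained.

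### 1.3 Discussion of the results

Consider a layered graph of width $n$, with $L$ complete bipartite layers of edges. In each round one edge has cost $\pm1$ and the others have cost zero. Each edge is chosen $q\ge\log n$ times, equally often with each sign. Every path has variation $Lq$, and our bound is $O(L\sqrt{q\log n})$. The bounds for Lazy Projection, optimistic Hedge and full-matrix methods (Section 1.5) are all at least of order $Ln\sqrt q$.

Our proofs allow the mean cost to be replaced by any prediction of the next cost vector. Predicting $f_{t-1}$, for example, gives the same bounds in terms of $\max_x\sum_t((f_t-f_{t-1})\cdot x)^2$.

The results concern $\mathrm{VAR}^\infty_T$. With enumeration, this can be replaced by the largest variation of a leader [11], or by that of the best expert [20, 4]. We do not obtain these refinements. We also make no attempt to optimize the polynomial running time.

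### 1.4 Random costs vs. an adversary

On every directed acyclic graph, we exhibit i.i.d. costs that force regret $\Omega(\sqrt{\mathrm{VAR}_T^\infty\log N})$. Under a variation budget, an efficient learner facing an adversary therefore does as well, up to a constant, as an unrestricted learner facing the worst distribution.

The count $\log N$ does not play this exact role under a budget on the number of rounds. For subsets of a fixed size, $\sqrt{T\log N}$ can exceed the optimal regret by an unbounded factor [6].

### 1.5 A brief history

Variation bounds were proposed by Cesa-Bianchi, Mansour and Stoltz [3], proved in [11], and extended to general predictions in [5, 19, 20]. An optimization oracle alone does not make a general set of experts efficiently learnable [12]. For structured sets in $\mathbb R^m$, three approaches give efficient second-order bounds.

- Hedge and its optimistic version can be simulated by dynamic programming [21, 18, 7]. The resulting variation bound has a sum over rounds of maxima over paths, in place of the maximum of the sums.
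- Full-matrix methods [23, 4] give bounds such as $\tilde O(\sqrt{m\,\mathrm{VAR}_T(x)})$ against each $x$. They adapt to the comparator, but pay for the dimension, or the rank of the costs, in place of $\log N$.
- Component Hedge [14] and its second-order version [13] work edge by edge. Edge variations are not controlled by path variations, since adding potential differences to the edge costs changes no path cost.

Recent work on perturbed leaders [17] also exploits correlations between coordinates, with bounds in terms of $T$.

Several of our tools are borrowed. The hierarchy follows the depth reduction of Valiant, Skyum, Berkowitz and Rackoff [22]. Decomposing a graph by its path counts appears in [8], and was used in [15] to shorten paths for bandit learning. The flow description of a dynamic program is from [16]. Entropy with several learning rates is from [2], and its combination with second-order corrections is from [4]. For matroids we use the entropy inequality of [1] and the log-determinant argument of [10]. Our contribution is to construct coordinates and penalties for which these tools pay only for the variation of a single solution.

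## 2 Notation and background

Let $X\subset\mathbb R^E$ consist of the vectors of $N\ge2$ solutions. In round $t$ the learner picks a distribution over solutions, with mean $x_t$, and then sees $f_t$. We assume only that $|f_t\cdot x|\le1$ for $x\in X$. The regret is

$$\mathrm{Regret}=\sum_{t=1}^Tf_t\cdot x_t-\min_{x\in X}\sum_{t=1}^Tf_t\cdot x.$$

Before round $t$ the learner has a prediction $\mu_t$, with $|\mu_t\cdot x|\le1$ on $X$. Define

$$Q_t(y)=\sum_{i\le t}\big((f_i-\mu_i)\cdot y\big)^2,\qquad Q_t^\infty=\max_{x\in X}Q_t(x).$$

By default, $\mu_1=0$ and $\mu_t$ is the average of $f_1,\dots,f_{t-1}$. The identity $\mathrm{VAR}_t(x)-\mathrm{VAR}_{t-1}(x)=\frac{t-1}{t}((f_t-\mu_t)\cdot x)^2$ then gives

$$Q_T^\infty\le2\,\mathrm{VAR}_T^\infty+1.\tag{1}$$

A *lift* of $X$ consists of a polytope $Z$ in a nonnegative orthant, a vector $b$, and a vector $y_r$ for each coordinate $r$, such that:

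- the map $z\mapsto b+\sum_rz_ry_r$ takes $Z$ onto the convex hull of $X$;
- some point of $Z$ has all coordinates positive;
- each $y_r$ is a difference of two members of $X$.

Put $g_t(r)=f_t\cdot y_r$, $\hat g_t(r)=\mu_t\cdot y_r$ and $h_t=g_t-\hat g_t$. Then

$$|g_t(r)|\le2,\qquad |h_t(r)|\le4,\qquad Q_t(y_r)\le4Q_t^\infty.\tag{2}$$

Both of our algorithms run optimistic Follow The Regularized Leader in a lift.

---

**Algorithm 1** Lifted FTRL

For $t=1,2,\dots$:

1. Let $z_t$ minimize $(\hat g_t+\sum_{i<t}g_i)\cdot z+R_{t-1}(z)$ over $Z$.
2. Play a distribution with mean $b+\sum_rz_t(r)y_r$.
3. Observe $f_t$ and form the regularizer $R_t$.

---

Each $R_t$ will be a positively weighted sum of the terms $z_r\ln z_r$, plus a convex polynomial of degree at most two. All coordinates of $z_t$ are therefore positive. Let $\mathcal B_t$ be the Bregman divergence of $R_t$. The next three lemmas are standard.

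**Lemma 1** *Suppose that for all $t$ and all $z\in Z$,*

$$h_t\cdot(z-z_t)+\mathcal B_{t-1}(z,z_t)+R_t(z)-R_{t-1}(z)\ge-\epsilon_t.\tag{3}$$

*If $u\in Z$ maps to a best solution, then $\mathrm{Regret}\le R_T(u)-\min_ZR_0+\sum_t\epsilon_t$.*

**Proof:** Let $\Phi_t(z)=\sum_{i\le t}g_i\cdot z+R_t(z)$. First-order optimality of $z_t$ gives

$$\Phi_{t-1}(z)+\hat g_t\cdot z\ge\Phi_{t-1}(z_t)+\hat g_t\cdot z_t+\mathcal B_{t-1}(z,z_t).$$

With (3), this yields $\min\Phi_t\ge\min\Phi_{t-1}+g_t\cdot z_t-\epsilon_t$. Sum over $t$ and use $\min\Phi_T\le\Phi_T(u)$. ∎

The divergence of $z\ln z$ is $\psi(z,p)=z\ln(z/p)-z+p\ge0$.

**Lemma 2** *If $z\ge0$, $p>0$ and $|a|\le1/2$, then $a(z-p)+\psi(z,p)+a^2z\ge0$.*

**Proof:** The minimum over $z$ is $p(1-a-e^{-a-a^2})$, and $\ln(1-a)\ge-a-a^2$. ∎

Computing $Q_t^\infty$ is hard in general, so we tune by monitoring the regret itself. This takes one offline optimization per round.

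**Lemma 3** *Let $\Lambda,Q_0\ge1$ and let $C$ be a constant. Suppose that for each $Q\ge Q_0$ we have an algorithm whose regret is at most $C\sqrt{\Lambda Q}$ as long as $Q_t^\infty\le Q$, for any predictions. Then a single algorithm has regret $O(\sqrt{\Lambda(Q_T^\infty+Q_0)})$ for all $T$.*

**Proof:** Start with $Q=Q_0$. Whenever the regret since the last restart exceeds $C\sqrt{\Lambda Q}$, multiply $Q$ by four and restart, leaving the predictions unchanged. A round adds at most $2$ to the regret, so each epoch contributes at most $C\sqrt{\Lambda Q}+2$. A restart implies $Q<Q_T^\infty$, so the last value of $Q$ is at most $\max\{Q_0,4Q_T^\infty\}$. Sum the geometric series. ∎

We count arithmetic operations and, for matroids, independence queries. In both applications, step 1 minimizes a strongly convex function over a polytope with an efficient separation oracle. A feasible point within $\ell_1$ distance $t^{-2}$ of $z_t$ can be found in time polynomial in the instance size and $\log t$ [9]. By (2), using these points adds at most $4$ to the regret of Algorithm 1. We absorb this in $C$ and analyze exact minimizers.

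## 3 Algorithms and main results

### 3.1 Paths and dynamic programs

A *dynamic program* has a finite set of states, a start state $v_0$, and a set $E$ of moves. Each move has a tail state and an ordered list of at most two head states. The graph of arcs from tails to heads is acyclic. Moves with more heads can be split using auxiliary states.

A *solution from $v$* is a tree consisting of a move with tail $v$ and a solution from each head of that move. Let $N_v$ count these trees. The decisions are the $N=N_{v_0}$ solutions from $v_0$, and the vector of a solution counts its uses of each move. We assume that every state occurs in some decision. Let $m\ge2$ bound both $|E|$ and the number of moves in a solution.

For source–sink paths, the moves are the edges, and edges entering the sink have no head. Other examples are knapsack packings, binary search trees and strategies in extensive-form games.

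**Pieces.** A *piece* is a nonempty tree built like a solution, except that one head, the *hole*, may be left unexpanded. Its *type* is $(v,w)$, where $v$ is the tail of its root and $w$ is the state at its hole. If there is no hole, write $w=\bot$ and set $N_\bot=1$. We consider only types that have a piece, and fix one *reference piece* of each type.

The *weight* of a type is $\omega(v,w)=\log_2(N_v/N_w)$. Its *level* is the least integer $j\ge0$ with $\omega(v,w)\le2^j\log_2m$.

**Rules.** A *placeholder* of type $(v,w)$ is a formal move with tail $v$ and single head $w$, or with no head if $w=\bot$. The *rules* of type $\tau$ are as follows.

- If $\tau$ has level $0$, they are all the pieces of type $\tau$.
- Otherwise, they are the pieces of type $\tau$ formed from placeholders and at most two ordinary moves, subject to two conditions: no placeholder is a child of another, and each placeholder has weight at most $\omega(\tau)/2$.

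The level $j(r)$ of a rule is that of its type. Its placeholders have strictly smaller levels.

A *derivation of type $\tau$* is a tree consisting of a rule of type $\tau$ and a derivation for each of its placeholders. By substitution, it produces a piece of type $\tau$. When no type is mentioned, we mean $(v_0,\bot)$. Discard the rules that occur in no derivation, and let $M$ be the number remaining.

**The lift.** Let $b$ be the vector of the reference piece of type $(v_0,\bot)$. To define $y_r$, fill the placeholders of $r$ with reference pieces, take the vector of the result, and subtract the vector of the reference piece of the type of $r$.

Let $n_\tau(r)$ count the placeholders of type $\tau$ in $r$. The polytope $Z$ consists of the $z\ge0$ satisfying

$$\sum_{r\text{ of type }\tau}z_r=\mathbf 1[\tau=(v_0,\bot)]+\sum_rn_\tau(r)z_r\quad\text{for every }\tau.\tag{4}$$

Finally, put $k=\max\{1,\log N/\log m\}$ and $\Lambda=10k\ln(30kM)$.

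---

**Algorithm 2** Detour MW

1. Input: $Q\ge16\Lambda$.
2. Set $\eta=\frac12\sqrt{\Lambda/Q}$ and $\eta_r=2^{-j(r)/2}\eta$.
3. Run Algorithm 1 with
$$R_t(z)=\sum_r\Big[\frac{\psi(z_r,1/M)}{\eta_r}+\eta_rQ_t(y_r)\,z_r\Big].$$

---

**Theorem 4** *For every dynamic program, Detour MW, tuned by Lemma 3, takes time polynomial in $m$ and $\log t$ in round $t$. Its regret is $O(\sqrt{Q_T^\infty\log N}+\log N)$. In particular, with the default predictions,*

$$\mathrm{Regret}=O\Big(\sqrt{\mathrm{VAR}_T^\infty\log N}+\log N\Big).$$

The following lower bound applies to the paths of every directed acyclic graph.

**Theorem 5** *There is a universal $c_0>0$ with the following property. Fix $Q>0$ and a dynamic program in which no solution repeats a move. For all sufficiently large $T$, every algorithm has regret at least $c_0\sqrt{Q\log N}$ on some cost sequence with $\mathrm{VAR}_T^\infty\le Q$.*

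### 3.2 Matroid bases

Let $X$ consist of the indicator vectors of the bases of a matroid on $m$ elements. Fix a basis $B_0$. Use the greedy algorithm to find a basis $B_1$ maximizing $|B_1\setminus B_0|$, and put $D=B_0\triangle B_1$. Thus $|D|\le2\rho$.

Let $Z$ be the convex hull of the vectors $\mathbf 1_{B\triangle B_0}$ over all bases $B$. This is a reflected copy of the base polytope. The coordinates of loops and coloops vanish on $Z$, and we drop them.

Choose an element $e_C$ in each connected component $C$ of the matroid. For $e\in C$ put $y_e=\pm(\mathbf 1_e-\mathbf 1_{e_C})$, with the minus sign when $e\in B_0$. Let $b=\mathbf 1_{B_0}$.

Identify $\mathbb R^D$ with the vectors supported on $D$, and let $I_D$ be the projection onto it. Define

$$A_t=I_D+\eta^2\sum_{i\le t}h_ih_i^\top,\qquad \phi_t(z)=\min_{\xi\in\mathbb R^D}(z+\xi)^\top A_t(z+\xi).$$

The function $\phi_t$ is a positive semidefinite quadratic form, given by a Schur complement of $A_t$. It does not depend on the coordinates in $D$. The value $\phi_t(\mathbf 1_e)$ is the unexplained variation of Section 1.2.

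Choose $\Lambda$ satisfying

$$\Lambda\ge\max\{1,\ \ln N,\ |D|\ln(1+4\Lambda)\}.\tag{5}$$

Section 5 shows that such a $\Lambda=O(\log N+\rho\log\rho)$ can be computed efficiently.

---

**Algorithm 3** Residual MW

1. Input: $Q\ge576\Lambda^3$.
2. Set $\eta=\sqrt{\Lambda/Q}$.
3. Run Algorithm 1 with
$$R_t(z)=\frac1\eta\Big[\sum_ez_e\ln z_e+z^\top A_tz+2\sum_e\phi_t(\mathbf 1_e)\,z_e\Big].$$

---

**Theorem 6** *For every matroid, Residual MW, tuned by Lemma 3, takes time polynomial in $m$ and $\log t$ in round $t$. Its regret is*

$$O\Big(\sqrt{Q_T^\infty\Lambda}+\Lambda^2\Big),\qquad\text{where }\Lambda=O(\log N+\rho\log\rho)\text{ and }\rho\le\log_2N.$$

*With the default predictions, $Q_T^\infty$ may be replaced by $\mathrm{VAR}_T^\infty$.*

## 4 Analysis of the Detour MW algorithm

We derive Theorem 4 from three properties of the rules, which are proved afterwards. The section ends with the lower bound.

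**Proof: (Theorem 4)** The first property is that the rules describe exactly the solutions, and do so compactly.

**Lemma 7** *The construction is a lift with $M=O(m^4)$ and $\Lambda=O(\log N)$. Every solution is produced by a derivation. In polynomial time one can build the lift and, given $z\in Z$, sample a solution with mean $b+\sum_rz_ry_r$.*

The second is that high levels are sparsely populated.

**Lemma 8** *A derivation has at most $10k2^{-j}$ nodes of level $j$.*

The third is that a whole level has no more variation, up to a constant, than one solution.

**Lemma 9** *Let $u_r$ count the uses of rule $r$ in a derivation. For every level $j$,*

$$\sum_{r:\,j(r)=j}u_rQ_T(y_r)\le4Q_T^\infty.$$

Suppose that $Q_T^\infty\le Q$. Since $\eta\le1/8$, (2) shows that $a_r=\eta_rh_t(r)$ satisfies $|a_r|\le1/2$. The left side of (3) equals

$$\sum_r\frac{a_r(z_r-z_t(r))+\psi(z_r,z_t(r))+a_r^2z_r}{\eta_r},$$

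which is nonnegative by Lemma 2. Also $R_0\ge0$. Lemma 1 therefore gives $\mathrm{Regret}\le R_T(u)$, where $u$ counts the rules in a derivation of a best solution.

Consider a level $j$ that contains a rule. Lemma 8 implies both $u_r\le10k$ and $1\le10k2^{-j}$. Hence

$$\sum_{r:\,j(r)=j}\psi(u_r,1/M)\le10k2^{-j}\ln(10kM)+1\le2^{-j}\Lambda.$$

Combining this with Lemma 9,

$$\mathrm{Regret}\le\sum_{j\ge0}2^{-j/2}\Big(\frac\Lambda\eta+4\eta Q\Big)\le14\sqrt{\Lambda Q}.$$

Lemma 3 with $Q_0=16\Lambda$, followed by (1), proves the theorem. ∎

For the remaining proofs, give a move $e$ with tail $v$ the weight

$$\omega(e)=\log_2N_v-\sum_{w\text{ head of }e}\log_2N_w.$$

Then $2^{-\omega(e)}$ is the fraction of solutions from $v$ that begin with $e$, so $\omega(e)\ge0$. By telescoping, the total weight of the moves in a piece equals the weight of its type. Every solution from $v_0$ has weight $\log_2N$.

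**Proof: (Lemma 7)** *Size.* There are $O(m^2)$ types. If $w\ne\bot$, a piece of type $(v,w)$ and a solution from $w$ combine injectively into a solution from $v$ with one marked node. So there are at most $mN_v/N_w$ such pieces, and this bound also holds for $w=\bot$. A type of level $0$ thus has at most $m^2$ rules.

These rules can be listed by recursion on the root move, because the subpieces of a piece of level $0$ also have level $0$. The same recursion, keeping one piece per type, finds all the types and their reference pieces.

In a rule of positive level, each placeholder is either the root or a child of an ordinary move. There are therefore at most five placeholders. Their types are determined by the type of the rule, its ordinary moves and its shape. This gives $O(m^2)$ rules per type, so $M=O(m^4)$.

If $N\le m$, the start type has level $0$, so $M=N$ and $k=1$. Otherwise $k=\log N/\log m$, and $k\le2m$ because $N\le(m+1)^m$. In both cases $\Lambda=O(\log N)$.

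*Every piece is produced by a derivation of its type.* We prove this before any rules are discarded, by induction on the number of moves. Level $0$ is immediate. Take a piece of positive level and weight $W$. Let $a$ be a lowest node whose subtree has weight greater than $W/2$. If there is a hole and it is not below $a$, let $a'$ be the lowest common ancestor of $a$ and the hole.

Delete $a$, and also $a'$ if it is defined. The components below $a$ have weight at most $W/2$ by the choice of $a$. The other components have total weight less than $W/2$.

Each component has at most one hole. This is clear below $a$. If $a'$ is undefined, the only other possible component has its hole at $a$. If $a'$ is defined, there are at most three others, with holes at $a'$, at $a$, and at the original hole.

Replacing each component by a placeholder therefore gives a rule. The components themselves have derivations by induction.

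*The lift.* The reference vectors telescope, so a derivation with counts $u$ produces the solution with vector $b+\sum_ru_ry_r$. Clearly $u$ satisfies (4).

Conversely, given $z\in Z$, generate a derivation from the top. Whenever a type must be expanded, choose a rule of that type with probability proportional to $z_r$. By (4) and downward induction on the level, the expected number of uses of $r$ is $z_r$. This is the required sampler, and it shows that $Z$ maps into the convex hull of $X$.

Averaging over all derivations gives a positive point of $Z$. Finally, take a derivation that uses $r$. Replace the piece produced at that node either by $r$ filled with reference pieces, or by the reference piece of its type. The two resulting solutions differ by $y_r$. ∎

**Proof: (Lemma 8)** Levels strictly decrease along a derivation. Nodes of the same level therefore produce disjoint pieces of the solution. For $j\ge1$, each such piece has weight greater than $2^{j-1}\log_2m$. The total weight is $\log_2N$, so there are at most $2k2^{-j}$ of them.

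In particular, at most $2k$ nodes have positive level. Each has at most five children, so at most $\max\{1,10k\}=10k$ nodes have level $0$. ∎

**Proof: (Lemma 9)** Let $r_1,\dots,r_n$ be the rules at the nodes of level $j$. None of these nodes is an ancestor of another. Given $\sigma\in\{\pm1\}^n$, replace the piece produced at the $i$th node by

- the rule $r_i$ filled with reference pieces, if $\sigma_i=1$;
- the reference piece of the type of $r_i$, if $\sigma_i=-1$.

Each replacement preserves the type, so the result is a solution $x^\sigma$. By construction, $x^\sigma-x^{-\sigma}=\sum_i\sigma_iy_{r_i}$. Since $Q_T$ is a positive semidefinite quadratic form, averaging over uniform signs gives

$$\sum_iQ_T(y_{r_i})=\mathbb E\,Q_T(x^\sigma-x^{-\sigma})\le4Q_T^\infty.\qquad∎$$

**Proof: (Theorem 5)** At each state, mark one move of least weight. Set $s_e=0$ for marked moves and $s_e=\sqrt{\omega(e)}$ for the others. Let $\xi_e=s_e\gamma_e$, where the $\gamma_e$ are independent standard Gaussians. Let $Y_v$ be the maximum of $\xi\cdot x$ over solutions from $v$.

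**Lemma 10** *There is a universal $c>0$ such that $\mathbb EY_v\ge c\log_2N_v$ for every state $v$.*

Let $\alpha^2=Q/(2\log_2N)$, and take $f_t(e)=\pm\alpha s_e/\sqrt T$ with independent uniform signs. For large $T$, all solutions have costs in $[-1,1]$. Since no move is repeated, $\mathbb E(f_t\cdot x)^2\le Q/(2T)$ on $X$, and hence on its convex hull. By the law of large numbers, $\Pr[\mathrm{VAR}_T^\infty>Q]\to0$.

The learner's total cost has mean zero and second moment at most $Q/2$. The best solution's total cost has second moment at most $NQ/2$. By the central limit theorem and uniform integrability, the expected regret tends to

$$\alpha\,\mathbb EY_{v_0}\ge c\sqrt{(Q/2)\log_2N}.$$

The same second-moment bounds show that sequences with $\mathrm{VAR}_T^\infty>Q$ contribute $o(1)$ to this expectation, uniformly over algorithms. Some other sequence therefore has the claimed regret. ∎

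**Proof: (Lemma 10)** By the Gaussian tail estimate, we can choose $c>0$ so that $\Pr[\gamma\ge9c\sqrt\omega]\ge2^{-\omega-1}$ for all $\omega\ge1$.

We use induction on the states. The variables $\xi_e$ with tail $v$ are independent of the values $Y_w$ at their heads. Jensen's inequality thus gives

$$\mathbb EY_v\ge c\log_2N_v+\mathbb E\max_e\big(\xi_e-c\,\omega(e)\big),$$

where $e$ ranges over moves with tail $v$. We show that the last term is nonnegative.

The numbers $p_e=2^{-\omega(e)}$ sum to one. Let $e_0$ be the marked move, and put $H=\sum_{e\ne e_0}p_e\omega(e)$. Every other move has $\omega(e)\ge\max\{1,\omega(e_0)\}$. If $p_{e_0}\le1/2$, this gives $\omega(e_0)\le2H$. If $p_{e_0}>1/2$, we again have $\omega(e_0)\le2(1-p_{e_0})\le2H$.

For each $e\ne e_0$, consider the event that $\gamma_e$ lies in its upper tail of probability $p_e/2$. On this event, $\xi_e-c\,\omega(e)\ge8c\,\omega(e)$. With probability at least $p_e/4$, it is the only one of these events to occur. The maximum is always at least $-c\,\omega(e_0)$. Its expectation is therefore at least $2cH-c\,\omega(e_0)\ge0$. ∎

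## 5 Analysis of the Residual MW algorithm

The analysis splits each prediction error into two parts. The quadratic term absorbs the part explained by the coordinates in $D$. The entropy and the linear penalty absorb the residual.

**Proof: (Theorem 6)** We use the following result of Anari, Oveis Gharan and Vinzant.

**Lemma 11** ([1]) *Let $\mathcal H$ be the maximum of $\sum_e[x_e\ln\frac1{x_e}+(1-x_e)\ln\frac1{1-x_e}]$ over the base polytope of a matroid with $N$ bases. Then $\ln N\le\mathcal H\le2\ln N$.*

Convex optimization thus estimates $\ln N$ within a constant factor. Doubling this estimate until (5) holds gives $\Lambda=O(\log N+|D|\log|D|)$. Since $z_e$ equals either $x_e$ or $1-x_e$, Lemma 11 also gives

$$\min_Z\eta R_0\ge-2\Lambda.\tag{6}$$

The combinatorial fact we need is that changes to $B_0$ can be made separately, provided the elements of $D$ are free to compensate.

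**Lemma 12** *The construction of Section 3.2 is a lift, and $2^\rho\le N$. Moreover, let $B$ be a basis, and let $S$ be a subset of $B\setminus B_0$ or a subset of $B_0\setminus B$. Then some vertex of $Z$ agrees with $\mathbf 1_S$ outside $D$.*

In particular, $\Lambda=O(\log N+\rho\log\rho)$. Suppose that $Q_T^\infty\le Q$. By (5), $|D|\le\Lambda$. Any two vertices $z,z'$ of $Z$ therefore satisfy

$$(z-z')^\top A_T(z-z')\le|D|+4\eta^2Q\le5\Lambda.\tag{7}$$

Let $B$ be a best basis and let $u=\mathbf 1_{B\triangle B_0}$. Since $0$ is a vertex, $u^\top A_Tu\le5\Lambda$.

Assign signs $\sigma_e$ to the elements of $B\setminus B_0$, and apply Lemma 12 to the positive and negative elements separately. This shows that $\sum_e\sigma_e\mathbf 1_e$ agrees outside $D$ with a difference of two vertices. By (7), its value under $\phi_T$ is at most $5\Lambda$. Averaging over the signs gives

$$\sum_{e\in B\setminus B_0}\phi_T(\mathbf 1_e)\le5\Lambda.$$

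The same holds for $B_0\setminus B$. The entropy term vanishes at $u$, so

$$\eta R_T(u)\le25\Lambda.\tag{8}$$

It remains to bound the errors in (3).

**Lemma 13** *If $Q_T^\infty\le Q$, then (3) holds with $\eta\sum_t\epsilon_t\le\Lambda/2$.*

Lemma 1, together with (6), (8) and Lemma 13, gives $\mathrm{Regret}\le28\Lambda/\eta=28\sqrt{\Lambda Q}$. Now apply Lemma 3 with $Q_0=576\Lambda^3$, and then (1). Separation over the base polytope, and decomposition of its points into bases, take polynomial time [9]. ∎

**Proof: (Lemma 12)** All bases meet a given connected component in the same number of elements. The terms $\mathbf 1_{e_C}$ therefore cancel, and $\mathbf 1_B=b+\sum_{e\in B\triangle B_0}y_e$.

If $e\ne e_C$ lie in the same component, some circuit contains both. Remove $e$ from this circuit and extend the rest to a basis. Exchanging $e_C$ for $e$ gives another basis, so $y_e$ is a difference of two bases. Since loops and coloops were dropped, the average of the vertices of $Z$ is positive. Hence we have a lift.

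For bases $B,B'$, every subset of $B\setminus B'$ extends to a basis using elements of $B'$. Different subsets give different bases, so $2^\rho\le N$.

Now let $S\subseteq B\setminus B_0$, and put $J=B_0\cap B_1$. By the choice of $B_1$, the set $B_1\setminus B_0$ is a maximal independent subset of $E\setminus B_0$. Extend $S$ to another such subset $S'$. Then $J\cup S'$ spans $B_1$ and has the same size, so it is a basis.

Thus $J\cup S$ is independent. Extend it to a basis $B'$ using elements of $B_0$. The set $B'\triangle B_0$ consists of $S$ and a subset of $B_0\setminus J\subseteq D$, as required.

For $S\subseteq B_0\setminus B$, apply the same argument to the dual matroid. Taking complements of bases preserves all symmetric differences. ∎

**Proof: (Lemma 13)** Fix $t$, and write $A=A_{t-1}$ and $a=\eta h_t$. Define

$$w=A_{DD}^{-1}a_D\in\mathbb R^D,\qquad a'=a-Aw,\qquad\lambda_t=w^\top Aw=a_D^\top A_{DD}^{-1}a_D.$$

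The residual $a'$ vanishes on $D$.

We first check that these quantities are small. We have $\eta\le1/(24\Lambda)$ and $A_{DD}\succeq I$, so (2) gives $\lambda_t\le16\eta^2|D|\le16\eta^2\Lambda\le1$. For $e\notin D$, we have $A_{ee}=\eta^2Q_{t-1}(y_e)\le4\Lambda$. By the Cauchy–Schwarz inequality,

$$|a'_e|\le4\eta+\sqrt{A_{ee}\lambda_t}\le4\eta+8\eta\Lambda\le\tfrac12.$$

Next we compute the growth of the penalty. Let $v\in\mathbf 1_e+\mathbb R^D$ attain $\phi_{t-1}(\mathbf 1_e)$. Then $Av$ vanishes on $D$, so $a\cdot v=a'\cdot v=a'_e$. Consequently,

$$\phi_t(\mathbf 1_e)-\phi_{t-1}(\mathbf 1_e)=\min_{\xi\in\mathbb R^D}\big[\xi^\top A\xi+(a'_e+a\cdot\xi)^2\big]=\frac{(a'_e)^2}{1+\lambda_t}\ge\frac{(a'_e)^2}2.$$

Put $\delta=z-z_t$. After dropping the nonnegative term $(a\cdot z)^2$, we find that $\eta$ times the left side of (3) is at least

$$\sum_e\Big[a'_e\delta_e+\psi(z_e,z_t(e))+(a'_e)^2z_e\Big]+w^\top A\delta+\delta^\top A\delta.$$

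The sum is nonnegative by Lemma 2. Completing the square shows that the last two terms total at least $-\lambda_t/4$. So (3) holds with $\eta\epsilon_t=\lambda_t/4$.

Finally, round $t$ multiplies $\det A_{DD}$ by $1+\lambda_t$. Using $\lambda_t\le1$, Hadamard's inequality and (5),

$$\sum_t\frac{\lambda_t}4\le\frac12\ln\det(A_T)_{DD}\le\frac{|D|}2\ln(1+4\Lambda)\le\frac\Lambda2.\qquad∎$$

## 6 Conclusions and Future Work

Penalizing each path by its own variation leads to a hard computational problem. Nevertheless, the resulting regret bound in terms of $\mathrm{VAR}_T^\infty$ can be attained efficiently. For dynamic programs, a change of coordinates makes a linear penalty sufficient, at the cost of a constant factor. For matroids, a regression on a few elements achieves almost as much.

Three questions remain open. Can $\mathrm{VAR}_T^\infty$ be replaced, in polynomial time, by the variation of the leaders or of the best path? Our argument compares the best path with many hybrids, and needs their variations to be small as well. Can the term $\rho\log\rho$ be removed for matroids? And does the bound of Theorem 4 hold efficiently for the perfect matchings of an arbitrary graph?
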